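# Sharp Guarantees for Light Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous solvers for unbalanced entropic optimal transport (UEOT) often learn a plan by minimizing a dual objective on samples. For the Gaussian mixture solver U-LightOT, Gazdieva et al. proved that the excess of this objective bounds the Kullback–Leibler (KL) error of the plan and can be made arbitrarily small. This leaves open what the objective actually measures and how fast the error can decay. We answer both questions. For KL marginal penalties with weights $\tau_1,\tau_2$, their inequality holds with the same constant when KL is replaced by a Rényi-type divergence of order $1+\varepsilon/(\tau_1+\tau_2)$, and this order is optimal. For compact supports and equal weights we also prove a converse. We then find the minimax KL risk over $\beta$-Hölder marginals, up to constants, for all smooth superlinear penalties. It is $n^{-\frac{\tau}{\tau+\varepsilon}\frac{\beta}{\beta+d}}$ for KL penalties of weight $\tau$ and $n^{-\frac{\beta}{\beta+d}}\log n$ for $\chi^2$ penalties. For $\beta\le2$, the minimizer of the empirical U-LightOT objective attains both rates up to logarithms.

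## 1 Introduction

Entropic optimal transport (EOT) is a standard way to couple two distributions known through unpaired samples. Its *unbalanced* version replaces the marginal constraints by penalties, so that the plan can discount outliers and reweight classes [5, 18].

Gazdieva, Asadulaev, Burnaev and Korotin [7] introduced U-LightOT, a continuous UEOT solver that fits two Gaussian mixtures by minimizing a single objective $\mathcal L$. Their main result [7, Theorem 4.1] is

$$\varepsilon\, \mathrm D_{\rm KL}(\gamma^*\|\gamma_{\theta,\omega})\le \mathcal L(\theta,\omega)-\mathcal L^*, \tag{1}$$

where $\gamma^*$ is the UEOT plan and $\gamma_{\theta,\omega}$ is the learned plan. They combine it with an $O(n^{-1/2})$ estimation bound for a fixed class of mixtures and a qualitative approximation theorem.

In the balanced case (1) is an equality. In the unbalanced case it loses information, and the accompanying results give no rate of convergence to $\gamma^*$. This paper recovers the lost information and determines the rate.

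**Contributions.** We strengthen (1) to a Rényi-type inequality of optimal order (§4.1) and prove a converse (§4.2). We obtain a fast-rate estimation bound, an approximation rate for Gaussian mixtures, and the minimax rate for learning the UEOT plan (§4.4). We evaluate the results for the two penalties used in [7] (§5).

**Notations.** We identify absolutely continuous measures with their densities. A measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ has mass $\|\gamma\|_1$ and marginals $\gamma_x,\gamma_y$. The convex conjugate of $f$ is $\bar f$. We put

$$g(x,y)=e^{-\|x-y\|^2/2\varepsilon},\qquad h(u)=e^u-1-u,\qquad \ell(a,b)=a\log\tfrac ab-a+b.$$

The symbols $\lesssim,\asymp$ and the constants $c,C>0$ depend only on $d,\varepsilon$, the penalties, and the fixed parameters $Q,\beta,B,A$ introduced below.

## 2 Background

**Divergences for positive measures.** Let $\mathrm D_0(\mu\|\nu)=\mathrm D_{\rm KL}(\mu\|\nu)=\int\ell(\mu,\nu)$. For $\lambda>0$, the power divergence [6] is, in our normalization,

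$$\mathrm D_\lambda(\mu\|\nu)=\frac1\lambda\int\Big[\Big(\frac\mu\nu\Big)^\lambda-1\Big]\mu+\|\nu\|_1-\|\mu\|_1=\mathrm D_{\rm KL}(\mu\|\nu)+\frac1\lambda\int h\Big(\lambda\log\frac\mu\nu\Big)\mu. \tag{2}$$

Thus $\mathrm D_\lambda\ge\mathrm D_{\rm KL}$, and $\mathrm D_1(\mu\|\nu)=\int(\mu-\nu)^2/\nu$. For probability measures, $\lambda^{-1}\log(1+\lambda \mathrm D_\lambda)$ is the Rényi divergence of order $1+\lambda$.

**Penalties.** A *penalty* is a convex lower semicontinuous $f:\mathbb R\to[0,\infty]$ that is infinite on $(-\infty,0)$ and vanishes exactly at $1$. Its conjugate is nondecreasing and satisfies $\bar f(u)\ge u$. We call $f$ *regular* if it is finite on $[0,\infty)$, is $C^2$ with $f''>0$ on $(0,\infty)$, and $f'(s)\to\infty$ as $s\to\infty$. Its *curvature* is

$$\tau(f)=\sup_{s>0}sf''(s)\in(0,\infty].$$

The *KL penalty* $\tau(s\log s-s+1)$ and the *$\chi^2$ penalty* $\tau(s-1)^2$ are regular, with curvatures $\tau$ and $\infty$.

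**Unbalanced EOT.** Let $p,q$ be probability densities on $\mathbb R^d$ with finite second moments and entropies. The UEOT plan $\gamma^*$ is the unique minimizer [7] of

$$\mathcal P(\gamma)=\iint\Big[\frac{\|x-y\|^2}2+\varepsilon\log\gamma-\varepsilon\Big]\gamma+\int f_1\Big(\frac{\gamma_x}p\Big)p+\int f_2\Big(\frac{\gamma_y}q\Big)q$$

over nonnegative densities with finite mass and second moment such that $\gamma_x\ll p$ and $\gamma_y\ll q$.

**Dual objective.** For potentials $\phi,\psi:\mathbb R^d\to[-\infty,\infty)$, set $\gamma_{\phi,\psi}=e^{\phi(x)/\varepsilon}g(x,y)e^{\psi(y)/\varepsilon}$ and

$$\mathcal L(\phi,\psi)=\varepsilon\|\gamma_{\phi,\psi}\|_1+\int\bar f_1(-\phi)p+\int\bar f_2(-\psi)q.$$

The optimal dual value is $\mathcal L^*=-\mathcal P(\gamma^*)$, and we call $\mathcal G=\mathcal L-\mathcal L^*$ the *gap*. A pair is *admissible* if $\|\gamma_{\phi,\psi}\|_1<\infty$ and $|\phi|,|\psi|$ are bounded by quadratic polynomials $p$-a.e. and $q$-a.e., respectively.

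**The light solver.** U-LightOT takes unnormalized Gaussian mixtures $v_\theta,u_\omega$ with $K$ and $L$ components and uses the admissible potentials

$$\phi_{\theta,\omega}=\varepsilon\log\frac{u_\omega}{c_\theta}+\frac{\|x\|^2}2,\qquad\psi_\theta=\varepsilon\log v_\theta+\frac{\|y\|^2}2,\qquad c_\theta(x)=\int e^{\langle x,y\rangle/\varepsilon}v_\theta(y)\,dy.$$

The resulting plan $\gamma_{\theta,\omega}$ has first marginal $u_\omega$.

**Learning setup.** We observe independent i.i.d. samples of sizes $N,M\ge2$ from $p,q$, and put $n=\min(N,M)$. The empirical objective $\widehat{\mathcal L}$ replaces the last two integrals in $\mathcal L$ by sample means.

Fix a closed cube $Q$. The Hölder class $\mathcal D_\beta$ consists of the probability densities on $\mathbb R^d$ that vanish outside $Q$, have derivatives up to order $r=\lceil\beta\rceil-1$ bounded by $B$, and have $(\beta-r)$-Hölder derivatives of order $r$ with constant $B$. No lower bound on the densities is imposed.

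## 3 Related Work

| Work | Problem | What is controlled? | Guarantee |
|---|---|---|---|
| [7] | UEOT | KL error of the plan | $n^{-1/2}$ plus unquantified approximation error |
| [15] | EOT, Ornstein–Uhlenbeck reference | KL error of the plan | $\log^3n/n$ when the approximation error is small |
| [1] | UEOT, reference $p\otimes q$ | Bounded test functions | Finite-sample upper bounds |
| [11] | EOT | Density relative to $p\otimes q$ | Minimax up to logarithms, for small $\varepsilon$ |
| **This paper** | UEOT | Rényi-type and KL errors of the plan | Optimal order in (1); minimax KL rate up to constants |

*Table 1: Guarantees for learning entropic plans.*

**Balanced EOT.** The equality case of (1) underlies the solvers of [10, 13], and the mixture parametrization of [7] follows [10]. Puchkin et al. [15] prove fast rates when the reference process mixes for a time of order at least $\log\log n$. They leave the approximation error open. In [16], they obtain a nearly optimal KL rate for the terminal marginal, using ReLU networks, a known source and two-sided Gaussian bounds on the target. The works [11, 17] estimate the density of the plan relative to the unknown measure $p\otimes q$, which is a different target from ours.

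**Unbalanced OT/EOT.** The closest recent work is by Andrade, Peyré and Poon [1]. On compact spaces, they prove strong convexity of a translation-invariant dual and deduce bounds for the empirical plan against test functions. Their entropy is relative to $p\otimes q$, so their optimal potentials are bounded. The entropy in [7] is relative to Lebesgue measure. With relaxed marginals this gives a different plan, whose potentials diverge where $p$ or $q$ vanishes. This divergence causes the new rates below. Estimation in unregularized unbalanced transport is studied in [14, 21].

## 4 Sharp Analysis of the Light Solver

We first determine what the gap controls (§4.1, §4.2), then credit the tools we use (§4.3) and derive the statistical rates (§4.4). All proofs are in Appendix A.

### 4.1 What the Optimization Objective Controls

The proof of (1) discards two nonnegative terms, one for each marginal. Together they control how severely the learned plan can underestimate $\gamma^*$. This gives our **main result**, which needs no compactness.

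**Theorem 4.1 (Sharp form of the gap inequality).** *Let $(\phi,\psi)$ be admissible, for instance $(\phi_{\theta,\omega},\psi_\theta)$. Put $\gamma=\gamma_{\phi,\psi}$, $s_1=\gamma_x^*/p$ and $s_2=\gamma_y^*/q$.*

*(a) For all penalties, $\mathcal G(\phi,\psi)=\varepsilon\mathrm D_{\rm KL}(\gamma^*\|\gamma)+R_1(\phi)+R_2(\psi)$, where*

$$R_1(\phi)=\int\big[f_1(s_1)+\bar f_1(-\phi)+s_1\phi\big]p\ \ge0$$

*and $R_2$ is defined in the same way from $f_2,s_2,q$.*

*(b) For regular penalties,*

$$\varepsilon\,\mathrm D_{\lambda^*}(\gamma^*\|\gamma)\le\mathcal L(\phi,\psi)-\mathcal L^*,\qquad\lambda^*=\frac{\varepsilon}{\tau(f_1)+\tau(f_2)}. \tag{3}$$

*(c) Fix regular penalties. If $\varepsilon\mathrm D_\lambda(\gamma^*\|\gamma_{\theta,\omega})\le\mathcal G(\theta,\omega)$ holds for all $p,q$ and all Gaussian mixtures, then $\lambda\le\varepsilon/\tau(f_1+f_2)$. Hence $\lambda^*$ is the largest valid exponent whenever $f_1,f_2$ are proportional or one of them has infinite curvature.*

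So (1) extends to some $\lambda>0$ if and only if both curvatures are finite. In that case a region where $\gamma$ is much smaller than $\gamma^*$ is charged a power of $\gamma^*/\gamma$, whereas KL charges only its logarithm.

### 4.2 A Converse Bound

The shift $(\phi+z,\psi-z)$ amounts to rescaling $v_\theta$. It changes the gap but not the plan, so a converse must concern $\mathcal G^\circ=\inf_{z\in\mathbb R}\mathcal G(\phi+z,\psi-z)$.

**Theorem 4.2 (Two-sided bound).** *Let $p,q$ be bounded and supported in $Q$, and let both penalties be KL with weight $\tau$. Put $\Delta=\operatorname{diam}(Q)^2/\varepsilon$. Every admissible pair satisfies*

$$e^{-\Delta}\,\mathcal G^\circ\ \le\ \varepsilon\,\mathrm D_{\varepsilon/\tau}(\gamma^*\|\gamma_{\phi,\psi})\ \le\ e^{\Delta}\,\mathcal G^\circ\Big(3+\frac{\mathcal G^\circ}{\tau\|\gamma^*\|_1}\Big).$$

At the price of support-dependent constants, the exponent in (3) doubles and small gaps become equivalent to the divergence. No converse holds for KL: one can have $\mathrm D_{\rm KL}\to0$ while $\mathcal G^\circ\to\infty$ (Appendix A.3).

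### 4.3 Connection to Related Prior Works

Theorem 4.1(a) only records the Fenchel–Young remainders that are implicit in the proof of [7]. The new content is in parts (b) and (c) and in the results that follow. Optimizing over shifts is due to [19], see also [1]. Our fixed-point argument adapts the analysis of unbalanced Sinkhorn iterations in [5, 18].

The statistical proofs use several classical tools: variance bounds from a modulus of convexity [2], Gaussian quasi-interpolation [12], Glaeser's argument for nonnegative functions [8], progressive mixtures [4, 22] and Assouad's method [20]. That low-density regions slow down estimation in Hellinger loss goes back to Birgé [3].

### 4.4 Generalization Bounds and Minimax Rates

The terms $R_1,R_2$ also control the variance of the empirical objective. If $\bar f(U)<\infty$, let $\kappa(f,U)$ be the least $\kappa\in[0,\infty]$ such that

$$\big(\bar f(u)-\bar f(u')\big)^2\le\kappa\Big[\bar f(u)+\bar f(u')-2\bar f\big(\tfrac{u+u'}2\big)\Big]\quad\text{for all }u,u'\le U. \tag{4}$$

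It is at most $4\tau\bar f'(U)$ for the KL penalty and $8\tau\bar f'(U)^2$ for the $\chi^2$ penalty (§5).

**Proposition 4.3 (Fast rate for the estimation error).** *Let $\mathcal H$ be a class of admissible pairs with $-\phi\le U_1$ on $\operatorname{supp}p$ and $-\psi\le U_2$ on $\operatorname{supp}q$, and let $\kappa_i=\kappa(f_i,U_i)<\infty$. Suppose that $\mathcal H$ contains an $\eta$-net of size $J$ for the pseudometric*

$$\varepsilon\big|\|\gamma_{\phi,\psi}\|_1-\|\gamma_{\phi',\psi'}\|_1\big|+\sup_{\operatorname{supp}p}|\bar f_1(-\phi)-\bar f_1(-\phi')|+\sup_{\operatorname{supp}q}|\bar f_2(-\psi)-\bar f_2(-\psi')|.$$

*Then a minimizer $(\hat\phi,\hat\psi)$ of $\widehat{\mathcal L}$ over $\mathcal H$ satisfies, for every $\rho\in(0,\frac12]$,*

$$\mathbb E\,\mathcal G(\hat\phi,\hat\psi)\le\frac{1+\rho}{1-\rho}\inf_{\mathcal H}\mathcal G+\frac{2\log J}{\rho}\max\Big(\frac{\kappa_1}N,\frac{\kappa_2}M\Big)+3\eta.$$

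Take KL or $\chi^2$ penalties, compact supports and the fixed bounded mixture class of [7, Proposition 4.2]. The bound then reads $3\inf\mathcal G+O(\log n/n)$, compared with $\inf\mathcal G+O(n^{-1/2})$ there.

The remaining rates are expressed through one function per penalty. For regular $f_i$ and $r>0$, let $\Gamma_i(r)$ be the unique positive solution of

$$\varepsilon\log\Gamma_i(r)+f_i'\big(\Gamma_i(r)/r\big)=0, \tag{5}$$

and set $\Gamma_i(0)=0$. Write $t_N=N^{-\beta/(\beta+d)}$.

For a constant $A$, let $\mathcal H_n$ be the class of mixture pairs with $K=L=\lceil A\,n^{d/(\beta+d)}\log^{d/2}n\rceil$ components such that:

- the total weights and the norms of the means are at most $A$;
- the covariance eigenvalues lie in $[1/(An^2),A]$;
- $u_\omega\ge\Gamma_1(t_n)/A$ and $v_\theta\ge\Gamma_2(t_n)/A$ on $Q$.

**Theorem 4.4 (Approximation and convergence rates of the light solver).** *Let each penalty be KL or $\chi^2$, let $0<\beta\le2$, and let $p,q\in\mathcal D_\beta$.*

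*(a) For every $t\in(0,1]$ there are mixtures with scalar covariances and $K,L\lesssim t^{-d/\beta}\log^{d/2}(e/t)$ components such that $\mathcal G(\theta,\omega)\lesssim\Gamma_1(t)+\Gamma_2(t)$.*

*(b) If $A$ is a sufficiently large constant, a minimizer $(\hat\theta,\hat\omega)$ of $\widehat{\mathcal L}$ over $\mathcal H_n$ satisfies*

$$\varepsilon\,\mathbb E\,\mathrm D_{\lambda^*}(\gamma^*\|\gamma_{\hat\theta,\hat\omega})\le\mathbb E\,\mathcal G(\hat\theta,\hat\omega)\lesssim\big(\Gamma_1(t_n)+\Gamma_2(t_n)\big)\log^{2+d/2}n.$$

*Can any other method do better?* For $N=M$, only by the logarithmic factor.

**Theorem 4.5 (Minimax rate for the UEOT plan).** *Let $f_1,f_2$ be any regular penalties, let $\beta>0$, and let $B$ be large enough in terms of $Q$ and $\beta$. Then*

$$\inf_{\hat\gamma}\ \sup_{p,q\in\mathcal D_\beta}\mathbb E\,\mathrm D_{\rm KL}(\gamma^*\|\hat\gamma)\ \asymp\ \Gamma_1(t_N)+\Gamma_2(t_M),$$

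*where the infimum is over all estimators. The lower bound already holds in squared Hellinger distance. The upper bound is attained by any mixture pair whose gap is at most $(NM)^{-4}$ for the smoothed marginals $\hat p,\hat q$ of Appendix A.6, and such pairs exist.*

**In summary**, the objective of [7] certifies more than KL accuracy when the curvatures are finite, and it yields rate-optimal estimators. The densities $p,q$ themselves can be learned in KL at rates $t_N,t_M$, while $\Gamma_i(t)/t\to\infty$ as $t\to0$. Learning the UEOT plan is therefore strictly harder than learning $p$ and $q$.

## 5 Examples

### 5.1 KL Penalties

Here $\bar f(u)=\tau(e^{u/\tau}-1)$. With $a=e^{u/2\tau}$ and $a'=e^{u'/2\tau}$, the left side of (4) is $\tau^2(a-a')^2(a+a')^2$ and the bracket is $\tau(a-a')^2$. Hence $\kappa\le4\tau\bar f'(U)$.

The optimal exponent is $\lambda^*=\varepsilon/(\tau_1+\tau_2)$. In particular, the gap bounds the $\chi^2$ error of the plan when $\tau_1+\tau_2\le\varepsilon$. Equation (5) gives $\Gamma_i(r)=r^{\tau_i/(\tau_i+\varepsilon)}$, so the minimax risk has order

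$$N^{-\frac{\tau_1}{\tau_1+\varepsilon}\frac\beta{\beta+d}}+M^{-\frac{\tau_2}{\tau_2+\varepsilon}\frac\beta{\beta+d}}.$$

A weaker marginal penalty thus lowers the exponent of the best possible rate.

### 5.2 $\chi^2$ Penalties

Here $\bar f(u)=\tau(a^2-1)$, where $a=\bar f'(u)=(1+u/2\tau)_+$. Since $a$ is convex in $u$, the bracket in (4) is at least $\tau(a-a')^2/2$. Hence $\kappa\le8\tau\bar f'(U)^2$.

By Theorem 4.1(c), no positive exponent is valid in (3). Equation (5) gives $\Gamma(r)\sim\frac\varepsilon{2\tau}r\log\frac1r$ as $r\to0$. For all fixed weights, the minimax risk has order

$$N^{-\frac\beta{\beta+d}}\log N+M^{-\frac\beta{\beta+d}}\log M.$$

## 6 Discussion

**Potential impact.** The results quantify a trade-off in the choice of penalty. KL penalties give a stronger certificate for a given gap. They also amplify low-density regions polynomially, which makes the plan harder to learn. With $\chi^2$ penalties the amplification is only logarithmic. Theorem 4.4 further shows how many components suffice for a given sample size. Limitations are listed in Appendix B.

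## A Proofs

### A.1 Proof of Theorem 4.1

We first record that continuous potentials on a cube can be approximated within the solver's parametrization.

**Lemma A.1.** *Let $\phi,\psi$ be finite and continuous on a closed cube and equal to $-\infty$ outside it. There is a sequence of mixture pairs with $\phi_{\theta,\omega}\to\phi$ and $\psi_\theta\to\psi$ uniformly on the cube, and $\|\gamma_{\theta,\omega}\|_1\to\|\gamma_{\phi,\psi}\|_1$.*

*Proof.* Extend $e^{\phi/\varepsilon}$ from the cube to a nonnegative, continuous, compactly supported function with arbitrarily small integral outside the cube. Convolve it with a narrow Gaussian and replace the convolution by a fine Riemann sum. This gives a mixture $E_1$ close to $e^{\phi/\varepsilon}$ both uniformly on the cube and in $L^1(\mathbb R^d)$. Construct $E_2$ from $\psi$ in the same way.

The functions $v_\theta=E_2e^{-\|y\|^2/2\varepsilon}$ and $u_\omega=E_1\int g(\cdot,y)E_2(y)dy$ are Gaussian mixtures. Their potentials are $\varepsilon\log E_1$ and $\varepsilon\log E_2$. The masses converge because $g\le1$. ∎

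*Step 1: the identity.* Let $\mathcal P(\mu)<\infty$. The second moment bound makes the negative part of $\mu\log\mu$ integrable, so $\mu\log\mu\in L^1$. Suppose that $\|\gamma_{\phi,\psi}\|_1<\infty$, $\phi\in L^1(\mu_x)$, $\psi\in L^1(\mu_y)$, $\phi_+\in L^1(p)$ and $\psi_+\in L^1(q)$. Admissible pairs satisfy these conditions. Expanding the logarithm gives

$$\varepsilon\mathrm D_{\rm KL}(\mu\|\gamma_{\phi,\psi})=\iint\Big[\frac{\|x-y\|^2}2+\varepsilon\log\mu-\varepsilon\Big]\mu-\int\phi\mu_x-\int\psi\mu_y+\varepsilon\|\gamma_{\phi,\psi}\|_1.$$

Therefore

$$\begin{aligned}\mathcal P(\mu)+\mathcal L(\phi,\psi)=\varepsilon\mathrm D_{\rm KL}(\mu\|\gamma_{\phi,\psi})&+\int\Big[f_1\Big(\frac{\mu_x}p\Big)+\bar f_1(-\phi)+\frac{\mu_x}p\phi\Big]p\\&+\int\Big[f_2\Big(\frac{\mu_y}q\Big)+\bar f_2(-\psi)+\frac{\mu_y}q\psi\Big]q.\end{aligned}\tag{6}$$

Both brackets are nonnegative by the Fenchel–Young inequality. Taking $\mu=\gamma^*$ proves (a), and also (b) when $\lambda^*=0$.

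*Step 2: the first-order condition.* Assume now that $\tau_i=\tau(f_i)<\infty$ for $i=1,2$. Then

$$|f_i'(s)-f_i'(s')|\le\tau_i|\log(s/s')|.$$

For $s\le1$ this gives $|sf_i'(s)|\le\tau_i$. For $s\ge1$, convexity gives $f_i(s)\ge\frac s2f_i'(\frac s2)\ge\frac s2(f_i'(s)-\tau_i)$. Hence $f_1'(s_1)\in L^1(\gamma_x^*)$ and $f_2'(s_2)\in L^1(\gamma_y^*)$.

By these bounds and dominated convergence, $z\mapsto\mathcal P((1+z\xi)\gamma^*)$ can be differentiated under the integral at $z=0$ for every bounded measurable $\xi(x,y)$. The derivative vanishes for all such $\xi$, so

$$\tfrac12\|x-y\|^2+\varepsilon\log\gamma^*+f_1'(s_1)+f_2'(s_2)=0\qquad\gamma^*\text{-a.e.}$$

With $a_1=\phi+f_1'(s_1)$ and $a_2=\psi+f_2'(s_2)$, this reads

$$\varepsilon\log(\gamma/\gamma^*)=a_1(x)+a_2(y)\qquad\gamma^*\text{-a.e.} \tag{7}$$

*Step 3: the Rényi-type bound.* Since $f_1''(s)\le\tau_1/s$, for $s,s'>0$ we have

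$$f_1(s')\le f_1(s)+f_1'(s)(s'-s)+\tau_1\ell(s',s).$$

Where $s_1>0$, take $s'=s_1e^{-a_1/\tau_1}$ in $\bar f_1(-\phi)\ge-s'\phi-f_1(s')$. Then

$$f_1(s_1)+\bar f_1(-\phi)+s_1\phi\ \ge\ -(s'-s_1)a_1-\tau_1\ell(s',s_1)=\tau_1s_1h(-a_1/\tau_1).$$

The same holds for the second marginal. By convexity of $h$ and (7),

$$\begin{aligned}R_1+R_2&\ge\iint\big[\tau_1h(-a_1/\tau_1)+\tau_2h(-a_2/\tau_2)\big]\gamma^*\\&\ge(\tau_1+\tau_2)\iint h\Big(-\frac{a_1+a_2}{\tau_1+\tau_2}\Big)\gamma^*=\frac\varepsilon{\lambda^*}\iint h\Big(\lambda^*\log\frac{\gamma^*}\gamma\Big)\gamma^*.\end{aligned}$$

Together with (a) and (2), this proves (b).

*Step 4: optimality.* Fix $m>0$. Let $\phi^*=-f_1'(m)$ and $\psi^*=-f_2'(m)$ on a cube, and let both be $-\infty$ outside it. The mass of $\gamma_{\phi^*,\psi^*}$ grows continuously from $0$ to $\infty$ with the side length. Choose the side so that the mass is $m$, and let $p=q$ be the common marginal divided by $m$.

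For $\mu=\gamma_{\phi^*,\psi^*}$, the right side of (6) at $(\phi^*,\psi^*)$ vanishes. For every other $\mu$ it is positive. Hence $\gamma^*=\gamma_{\phi^*,\psi^*}$ and $s_1=s_2=m$.

Put $T_i=mf_i''(m)$ and $T=T_1+T_2$. Take $\phi=\phi^*+\varepsilon zT_1/T$ and $\psi=\psi^*+\varepsilon zT_2/T$, so that $\gamma=e^z\gamma^*$. Since $\bar f_i''(f_i'(m))=1/f_i''(m)$, part (a) and (2) give, as $z\to0$,

$$\mathcal G=\frac{\varepsilon mz^2}2\Big(1+\frac\varepsilon T\Big)+o(z^2),\qquad\varepsilon\mathrm D_\lambda(\gamma^*\|\gamma)=\frac{\varepsilon mz^2}2(1+\lambda)+o(z^2).$$

If $\lambda>\varepsilon/T$, then $\varepsilon\mathrm D_\lambda>\mathcal G$ for some $z$. Both sides converge along the mixtures of Lemma A.1, so the strict inequality also holds for a mixture pair. A valid exponent must thus satisfy $\lambda\le\varepsilon/\big(m(f_1+f_2)''(m)\big)$ for every $m>0$. This proves (c). ∎

### A.2 Auxiliary Results for Compact Supports

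**Inequalities for $\ell$.** The function $\ell$ is positively homogeneous of degree one. For $a\ge0$ and $b>0$ it satisfies the standard bounds

$$(\sqrt a-\sqrt b)^2\le\ell(a,b)\le\frac{(a-b)^2}b,\qquad(a-b)^2\le2\max(a,b)\,\ell(a,b). \tag{8}$$

In particular, $\ell(a,b)\le b-a$ when $a\le b$. Direct expansion gives

$$\ell(a,\zeta b)=\ell(a,b)+a\,h(\log\zeta)+(b-a)(\zeta-1),$$

$$\ell(a_1a_2,b_1b_2)=a_2\ell(a_1,b_1)+a_1\ell(a_2,b_2)+(b_1-a_1)(b_2-a_2).$$

Write $b-a=(\sqrt b-\sqrt a)^2+2\sqrt a(\sqrt b-\sqrt a)$ in the first identity, and use (8) and $2uv\le u^2+v^2$ in both. We obtain

$$\ell(a,\zeta b)\lesssim\ell(a,b)+a(\zeta-1)^2\qquad\text{if }\zeta\asymp1, \tag{9}$$

$$\ell(a_1a_2,b_1b_2)\lesssim\ell(a_1,b_1)+\ell(a_2,b_2)\qquad\text{if }a_i,b_i\lesssim1. \tag{10}$$

**Properties of $\Gamma$.** Let $f$ be regular. The left side of (5) increases from $-\infty$ to $\infty$ as a function of $\Gamma$, so $\Gamma$ is well defined, and $\Gamma(1)=1$. Put $W(r)=\Gamma(r)/r$. Implicit differentiation gives

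$$\frac{d\log\Gamma}{d\log r}=\frac{Wf''(W)}{Wf''(W)+\varepsilon}\in(0,1), \tag{11}$$

and this quantity is continuous in $r$. We will use the following consequences freely:

- $\Gamma$ increases and $W$ decreases, so $\Gamma$ is subadditive and $\Gamma(r)\le1+r$.
- $\Gamma(r')/\Gamma(r)$ lies between $1$ and $r'/r$.
- As $r\to0$, $\Gamma(r)\to0$ and $W(r)\to\infty$.

For the last property, a positive limit of $\Gamma$ would force $f'(\Gamma/r)\to\infty$, contradicting (5). Then $f'(W)=-\varepsilon\log\Gamma\to\infty$.

For positive functions $k$ on $Q$, define the order-reversing maps

$$\mathcal T_1k(y)=\int_Q\Gamma_1\Big(\frac{p(x)}{k(x)}\Big)g(x,y)\,dx,\qquad\mathcal T_2k(x)=\int_Q\Gamma_2\Big(\frac{q(y)}{k(y)}\Big)g(x,y)\,dy.$$

**Lemma A.2 (Structure of the plan).** *Let the penalties be regular, and let $p,q\le B$ be probability densities on $Q$. There are constants $0<c_0<\Lambda$ and $c_1\in(0,1)$, independent of $p,q$, with the following properties.*

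*(i) There are continuous $k_1,k_2:Q\to[c_0,\Lambda]$ with $k_2=\mathcal T_1k_1$ and $k_1=\mathcal T_2k_2$. The potentials $\phi^*=\varepsilon\log\Gamma_1(p/k_1)$ and $\psi^*=\varepsilon\log\Gamma_2(q/k_2)$, extended by $-\infty$ outside $Q$, satisfy $\gamma^*=\gamma_{\phi^*,\psi^*}$ and $\mathcal L(\phi^*,\psi^*)=\mathcal L^*$. Where $p>0$, we have $s_1=W_1(p/k_1)$ and $\phi^*=-f_1'(s_1)$, and likewise for $q$.*

*(ii) For all measurable $k,k':Q\to[c_0,\Lambda]$,*

$$\|\log\mathcal T_ik-\log\mathcal T_ik'\|_\infty\le(1-c_1)\|\log k-\log k'\|_\infty.$$

*Proof. Step 1: a fixed point.* Let $g_0=\min_{Q\times Q}g$. For a constant $\Lambda$ we have $\mathcal T_i\Lambda\ge g_0W_i(B/\Lambda)/\Lambda$. Using $\Gamma_2(r)\le1+r$,

$$\mathcal T_2\mathcal T_1\Lambda\le|Q|+\frac\Lambda{g_0W_1(B/\Lambda)},\qquad\mathcal T_2\Lambda\le|Q|+\frac1\Lambda.$$

Since $W_i(0+)=\infty$, we can fix $\Lambda$ so large that $\mathcal T_2\mathcal T_1\Lambda$, $\mathcal T_1\mathcal T_2\Lambda$ and $\mathcal T_2\Lambda$ are all at most $\Lambda$.

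The iterates $(\mathcal T_2\mathcal T_1)^j\Lambda$ then decrease. They stay above $\mathcal T_2\Lambda$, because $\mathcal T_2\mathcal T_1\mathcal T_2\Lambda\ge\mathcal T_2\Lambda$. By dominated convergence, their limit $k_1$ is a fixed point of $\mathcal T_2\mathcal T_1$. Put $k_2=\mathcal T_1k_1$. Then $\mathcal T_2\Lambda\le k_1\le\Lambda$ and $\mathcal T_1\Lambda\le k_2\le\Lambda$, which provides $c_0$. Both functions are continuous, being integrals of $g$.

*Step 2: optimality.* Let $\gamma=\gamma_{\phi^*,\psi^*}$. Its first marginal is $k_1e^{\phi^*/\varepsilon}=ps$ with $s=W_1(p/k_1)$, and $\phi^*=-f_1'(s)$ by (5). Hence

$$pf_1(s)+p\bar f_1(-\phi^*)=-k_1\phi^*e^{\phi^*/\varepsilon}.$$

The potential $\phi^*$ is bounded above. So the right side is bounded and both terms on the left are bounded below, which makes them bounded. The same holds for $\psi^*$, and thus $\mathcal P(\gamma)<\infty$.

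If $\mathcal P(\mu)<\infty$, the inequality $-\phi^*\mu_x\le pf_1(\mu_x/p)+p\bar f_1(-\phi^*)$ shows that $\phi^*\in L^1(\mu_x)$. Likewise $\psi^*\in L^1(\mu_y)$. So (6) applies to $(\phi^*,\psi^*)$, and its right side vanishes exactly for $\mu=\gamma$. This proves (i).

*Step 3: contraction.* Let $k_z=k^{1-z}(k')^z$ for $z\in[0,1]$. Then $|\partial_z\log\mathcal T_1k_z(y)|$ is at most $\|\log k-\log k'\|_\infty$ times the average of (11), evaluated at $p/k_z$, under the probability density proportional to $\Gamma_1(p/k_z)g(\cdot,y)$.

The set $\{p\ge1/(2|Q|)\}$ has Lebesgue measure at least $1/(2B)$. On it, $p/k_z$ lies in a fixed compact subset of $(0,\infty)$. The set therefore has probability at least $c$ under that density, and (11) is at most $1-c$ on it. So the average is at most $1-c^2$. Integrating in $z$ proves (ii) for $\mathcal T_1$, and $\mathcal T_2$ is symmetric. ∎

### A.3 Proof of Theorem 4.2

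*Step 1: comparison with a product.* Let $m=\|\gamma^*\|_1$, $\pi=\gamma^*/m$, $I_1=\int e^{\phi^*/\varepsilon}$ and $I_2=\int e^{\psi^*/\varepsilon}$. On $Q\times Q$, each of $g$, $k_1/I_2$, $k_2/I_1$ and $m/(I_1I_2)$ lies in $[e^{-\Delta/2},1]$. By Lemma A.2,

$$\frac{\pi}{\pi_x\otimes\pi_y}=\frac{m\,g}{k_1k_2}\in[e^{-\Delta},e^\Delta]. \tag{12}$$

*Step 2: the two sides.* Put $X=(\phi^*-\phi)/\tau$ and $Y=(\psi^*-\psi)/\tau$. These are $\pi$-integrable and bounded above. Let $S=\mathbb E_\pi h(X)+\mathbb E_\pi h(Y)$. For KL penalties $R_1=\tau m\,\mathbb E_\pi h(X)$, and similarly for $R_2$. Theorem 4.1(a) and (2) give

$$\mathcal G=\varepsilon\mathrm D_{\rm KL}+\tau mS,\qquad\varepsilon\mathrm D_{\varepsilon/\tau}=\varepsilon\mathrm D_{\rm KL}+\tau m\,\mathbb E_\pi h(X+Y). \tag{13}$$

The shift minimizing $S$ makes $\mathbb Ee^X=\mathbb Ee^Y=:w$. Apply it, so that $\mathcal G=\mathcal G^\circ$. Since $h(X+Y)=h(X)+h(Y)+(e^X-1)(e^Y-1)$,

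$$\mathbb E_{\pi_x\otimes\pi_y}h(X+Y)=S+(w-1)^2.$$

Jensen's inequality gives $\ell(1,w)=w-1-\log w\le S/2$. As $\ell(1,w)\ge w/2-1$, we get $w\le S+2$, and then $(w-1)^2\le S(S+2)$ by (8). By (12),

$$e^{-\Delta}S\le\mathbb E_\pi h(X+Y)\le e^\Delta S(3+S).$$

Insert this in (13) and use $S\le\mathcal G^\circ/(\tau m)$. ∎

*Remark.* In the example of Appendix A.1, Step 4, lower $\phi^*$ by $\tau z$ on a set of $\gamma_x^*$-mass $e^{-z/2}$ and let $z\to\infty$. Then $\mathrm D_{\rm KL}=e^{-z/2}h(-\tau z/\varepsilon)\to0$, while $\varepsilon\mathrm D_{\varepsilon/\tau}\ge\tau e^{-z/2}h(z)\to\infty$. By Theorem 4.2, $\mathcal G^\circ\to\infty$.

### A.4 Proof of Proposition 4.3

*Step 1: range and variance.* Fix $\xi'=(\phi',\psi')\in\mathcal H$. For $\xi=(\phi,\psi)\in\mathcal H$, put $Z_1=\bar f_1(-\phi)-\bar f_1(-\phi')$. Since $\bar f_1$ is nondecreasing, the bracket in (4) is at most $|\bar f_1(u)-\bar f_1(u')|$. Hence $|Z_1|\le\kappa_1$ on $\operatorname{supp}p$.

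At each $x$, the function $r(z)=f_1(s_1)+\bar f_1(-z)+s_1z$ is nonnegative and differs from $\bar f_1(-z)$ by an affine function. By (4),

$$Z_1^2\le\kappa_1\Big[r(\phi)+r(\phi')-2r\big(\tfrac{\phi+\phi'}2\big)\Big]\le\kappa_1\big[r(\phi)+r(\phi')\big].$$

Thus $\mathbb E_pZ_1^2\le\kappa_1(R_1(\phi)+R_1(\phi'))$. The same bounds hold for the second marginal.

*Step 2: exponential moments.* Let $\nu=\max(\kappa_1/N,\kappa_2/M)$ and

$$\Xi(\xi)=(\mathcal L-\widehat{\mathcal L})(\xi)-(\mathcal L-\widehat{\mathcal L})(\xi').$$

Then $\rho\Xi(\xi)/\nu$ is a sum of independent centered variables, each bounded by $2\rho\le1$. The inequality $e^z\le1+z+z^2$ for $z\le1$, Step 1 and Theorem 4.1(a) give

$$\log\mathbb E\,e^{\rho\Xi(\xi)/\nu}\le\frac{\rho^2}\nu\big(\mathcal G(\xi)+\mathcal G(\xi')\big).$$

Summing over the net and applying Jensen's inequality,

$$\mathbb E\max_{\xi\in\text{net}}\big[\Xi(\xi)-\rho\,\mathcal G(\xi)-\rho\,\mathcal G(\xi')\big]\le\frac{\nu\log J}\rho.$$

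*Step 3: conclusion.* Let $\xi_0$ be a net point within $\eta$ of the empirical minimizer. Then $\widehat{\mathcal L}(\xi_0)\le\widehat{\mathcal L}(\xi')+\eta$, so $\mathcal G(\xi_0)\le\mathcal G(\xi')+\Xi(\xi_0)+\eta$. By Step 2,

$$(1-\rho)\,\mathbb E\,\mathcal G(\xi_0)\le(1+\rho)\mathcal G(\xi')+\frac{\nu\log J}\rho+\eta.$$

Finally, use $\mathcal G(\hat\phi,\hat\psi)\le\mathcal G(\xi_0)+\eta$ and take the infimum over $\xi'$. ∎

### A.5 Proof of Theorem 4.4

We need mixtures with small *relative* error. Let $Q'=Q+[-1,1]^d$.

**Lemma A.3.** *Let $\beta\le2$, $p\in\mathcal D_\beta$ and $t\in(0,1]$. Let $k,m>0$ be functions on $Q'$ whose logarithms are bounded by $C$ and $C$-Lipschitz. Put $V=m\,\Gamma((p+t)/k)$. There is a mixture $E$ with $\lesssim t^{-d/\beta}\log^{d/2}(e/t)$ components, means in $Q'$, covariances $t^{2/\beta}I$ and total weight $\lesssim1$, such that*

$$\frac EV\asymp1\ \text{ and }\ \Big(\frac EV-1\Big)^2\lesssim\frac t{p+t}\ \text{ on }Q,\qquad\int_{\mathbb R^d\setminus Q}E\lesssim\Gamma(t).$$

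*Proof. Step 1: regularity of $V$.* For all $y,z\in\mathbb R^d$, with $r=\|z-y\|$,

$$|p(z)-p(y)|\lesssim\sqrt{p(y)r^\beta}+r^\beta. \tag{14}$$

This is immediate for $\beta\le1$. For $\beta>1$, Taylor's formula and $p\ge0$ give $r'\|\nabla p(y)\|\le p(y)+C(r')^\beta$ for every $r'>0$. Hence $\|\nabla p\|\lesssim p^{1-1/\beta}$. Since $1/\beta\in[\frac12,1]$, we have $p^{1-1/\beta}r\le\sqrt{pr^\beta}+r^\beta$, which proves (14).

Put $\sigma=t^{1/\beta}$, $w=\|z-y\|/\sigma$ and $\varrho(y)=\sqrt{t/(p(y)+t)}\le1$. By (14),

$$\frac{p(z)+t}{p(y)+t}=1+O\big(\varrho(y)(1+w)^2\big).$$

On $Q'$, the ratios $k(y)/k(z)$ and $m(z)/m(y)$ are bounded and equal $1+O(\sigma w)$. Moreover, $\sigma\le\sqrt t\lesssim\varrho(y)$. By (11),

$$|V(z)/V(y)-1|\lesssim\varrho(y)(1+w)^2\qquad(y,z\in Q'). \tag{15}$$

*Step 2: the mixture.* Let $\delta=\sigma/\sqrt{\log(e/t)}$ and $b_z(y)=\delta^d\mathcal N(y|z,\sigma^2I)$. Define

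$$E=\sum_{z\in\delta\mathbb Z^d\cap Q'}V(z)\,b_z.$$

The number of components and the total weight are as claimed. Poisson summation gives $\sum_{z\in\delta\mathbb Z^d}b_z(y)=1+O(e^{-2\pi^2\sigma^2/\delta^2})=1+O(t)$. Since $\delta\le\sigma$, also $\sum_{z\in\delta\mathbb Z^d}b_z(y)(1+w)^2\lesssim1$.

For $y\in Q$, lattice points outside $Q'$ have $w\ge1/\sigma$, so they contribute $O(\sigma)$ to the first sum. With (15), this gives $|E(y)/V(y)-1|\lesssim\varrho(y)$.

For the lower bound, keep only the points with $\|z-y\|_\infty\le\sigma$. They lie in $Q'$, and their values $b_z(y)$ sum to at least $c$. They satisfy $V(z)\gtrsim V(y)$, by (15) with $y$ and $z$ exchanged.

Finally, if $y\notin Q$, then (14) gives $p(z)\lesssim t(1+w)^2$, so $V(z)\lesssim\Gamma(t)(1+w)^2$. Multiply by $b_z(y)$, integrate over $y\notin Q$ and sum over $z$ to get the last claim. ∎

*Proof of Theorem 4.4. Step 1: the penalties.* For $t\le1$, let $U_i=-\varepsilon\log\Gamma_i(t)+C=f_i'(W_i(t))+C$. Since $W_i(t)\ge1$, the formulas of §5 show that on $(-\infty,U_i]$

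$$\bar f_i'\lesssim W_i(t),\qquad\operatorname{Lip}(\bar f_i')\lesssim W_i(t),\qquad\kappa(f_i,U_i)\lesssim W_i(t)\log(e/t). \tag{16}$$

For the $\chi^2$ penalty, the last bound uses $2\tau(W_i(t)-1)=-\varepsilon\log\Gamma_i(t)\le\varepsilon\log(1/t)$.

*Step 2: the construction.* Extend $k_1,k_2$ from Lemma A.2 to $Q'$ by their integral formulas. Apply Lemma A.3 to $(q,\Gamma_2,k_2)$ with $m=1$ to get $E_2$, and set $v_\theta=E_2e^{-\|y\|^2/2\varepsilon}$. This is again a mixture with scalar covariances. Then apply the lemma to $(p,\Gamma_1,k_1)$ with $m(x)=\int g(x,y)E_2(y)dy$ to get $u_\omega$.

The hypotheses of the lemma hold because each of $k_1,k_2,m$ is the integral of the Lipschitz kernel $g$ against a measure with total mass $\lesssim1$ and mass $\gtrsim1$ on $Q$.

Write $a_1=\Gamma_1(p/k_1)$ and $b_1=\Gamma_1((p+t)/k_1)$, and define $a_2,b_2$ similarly. On $Q$,

$$e^{\phi_{\theta,\omega}/\varepsilon}=u_\omega/m=\zeta_1b_1,\qquad e^{\psi_\theta/\varepsilon}=E_2=\zeta_2b_2,$$

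where $\zeta_i\asymp1$, $(\zeta_1-1)^2\lesssim t/(p+t)$ and $(\zeta_2-1)^2\lesssim t/(q+t)$. Subadditivity of $\Gamma_1$ and monotonicity of $W_1$ give

$$0\le b_1-a_1\le\Gamma_1(t/k_1)\lesssim\Gamma_1(t),\qquad\frac{t\,b_1}{p+t}\le\Gamma_1(t/k_1)\lesssim\Gamma_1(t), \tag{17}$$

and likewise for the second marginal.

*Step 3: the KL term.* By (8), (9) and (17), $\ell(a_i,\zeta_ib_i)\lesssim\Gamma_i(t)$ on $Q$. By (10), the set $Q\times Q$ contributes $\lesssim\Gamma_1(t)+\Gamma_2(t)$ to $\mathrm D_{\rm KL}(\gamma^*\|\gamma_{\theta,\omega})$. Its complement contributes its $\gamma_{\theta,\omega}$-mass, which is at most

$$\int_{Q^c}u_\omega+\int_Q\zeta_1b_1\cdot\int_{Q^c}E_2\lesssim\Gamma_1(t)+\Gamma_2(t).$$

*Step 4: the remainders.* Fix $x$ with $p(x)>0$ and put $r(z)=p\,[f_1(s_1)+\bar f_1(-z)+s_1z]$. This convex function has its minimum $0$ at $\varepsilon\log a_1$, and $r'\le ps_1=k_1a_1$. Let $z_0=\varepsilon\log b_1$. By (5), $\bar f_1'(-z_0)=k_1b_1/(p+t)$. So (17) gives

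$$r(z_0)\le\varepsilon k_1a_1\log\frac{b_1}{a_1}\le\varepsilon k_1(b_1-a_1)\lesssim\Gamma_1(t),$$

$$0\le r'(z_0)=k_1\Big(a_1-\frac{p\,b_1}{p+t}\Big)\le\frac{k_1t\,b_1}{p+t}\lesssim\Gamma_1(t).$$

Both $z_0$ and $\phi_{\theta,\omega}(x)=z_0+\varepsilon\log\zeta_1$ are at least $-U_1$ for a suitable $C$. Taylor's formula and (16) now give

$$r(\phi_{\theta,\omega}(x))\lesssim\Gamma_1(t)+p\,W_1(t)\frac t{p+t}\lesssim\Gamma_1(t).$$

Hence $R_1\lesssim\Gamma_1(t)$, and likewise $R_2\lesssim\Gamma_2(t)$. Part (a) follows from Step 3 and Theorem 4.1(a).

*Step 5: the empirical minimizer.* Take $t=t_n$. Then $t^{2/\beta}\ge n^{-2}$, so for large $A$ the mixtures of Step 2, padded with zero weights, belong to $\mathcal H_n$.

For members of $\mathcal H_n$ and $x\in Q$, the Gaussian moment generating function gives $c_\theta(x)\lesssim1$. The lower bounds on $u_\omega,v_\theta$ then give $-\phi_{\theta,\omega}\le U_1$ and $-\psi_\theta\le U_2$ on $Q$, again for a suitable $C$.

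The class has $\lesssim K$ parameters, ranging over a bounded set. On $Q$, the functions $u_\omega,v_\theta,c_\theta$ are $n^C$-Lipschitz in these parameters. They are also at least $c/n$, since $\Gamma_i(t)\ge t\ge1/n$. With (16), it follows that $\mathcal H_n$ contains a $1/n$-net, in the sense of Proposition 4.3, with $\log J\lesssim K\log n$. That proposition with $\rho=\frac12$ yields

$$\mathbb E\,\mathcal G(\hat\theta,\hat\omega)\lesssim\Gamma_1(t)+\Gamma_2(t)+\big(W_1(t)+W_2(t)\big)\frac{K\log^2n}n.$$

Since $K/n\lesssim t\log^{d/2}n$ and $tW_i(t)=\Gamma_i(t)$, part (b) follows from (3). ∎

### A.6 Proof of Theorem 4.5

The upper bound rests on a stability estimate that needs no smoothness.

**Proposition A.4 (Stability of the UEOT plan).** *Let the penalties be regular. Let $p,q,\hat p,\hat q$ be probability densities on $Q$ bounded by a constant, with $\hat p\ge t_1>0$ and $\hat q\ge t_2>0$ on $Q$. The UEOT plan $\tilde\gamma$ of $(\hat p,\hat q)$ satisfies*

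$$\mathrm D_{\rm KL}(\gamma^*\|\tilde\gamma)\lesssim\mathcal E:=W_1(t_1)\big(\mathrm D_{\rm KL}(p\|\hat p)+t_1\big)+W_2(t_2)\big(\mathrm D_{\rm KL}(q\|\hat q)+t_2\big).$$

*Proof. Step 1: a pointwise bound.* For $a\ge0$ and $b\ge r>0$,

$$\ell(\Gamma(a),\Gamma(b))\le2W(r)\big(\ell(a,b)+r\big). \tag{18}$$

Indeed, if $a\ge r$, then (11) gives

$$\ell(\Gamma(a),\Gamma(b))=\Gamma(a)\,h\Big(\log\frac{\Gamma(b)}{\Gamma(a)}\Big)\le\Gamma(a)\,h\Big(\log\frac ba\Big)=W(a)\,\ell(a,b).$$

If $a<r$, then $\ell(\Gamma(a),\Gamma(b))\le\Gamma(b)\le W(r)b$, and $b\le2\ell(a,b)+2a$ by (8).

Let $k_i$ and $\hat k_i,\widehat{\mathcal T}_i$ be the objects of Lemma A.2 for $(p,q)$ and $(\hat p,\hat q)$. Apply (18) with $(a,b,r)=(p,\hat p,t_1)/k_1$, and similarly for $q$. Since $k_i\asymp1$,

$$\int_Q\ell\big(\Gamma_1(p/k_1),\Gamma_1(\hat p/k_1)\big)+\int_Q\ell\big(\Gamma_2(q/k_2),\Gamma_2(\hat q/k_2)\big)\lesssim\mathcal E. \tag{19}$$

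*Step 2: the fixed points.* Both $\mathcal T_1k_1$ and $\widehat{\mathcal T}_1k_1$ are at least $c$. By (8), (19) and the Cauchy–Schwarz inequality,

$$\|\log\widehat{\mathcal T}_1k_1-\log\mathcal T_1k_1\|_\infty\lesssim\|\Gamma_1(\hat p/k_1)-\Gamma_1(p/k_1)\|_1\lesssim\sqrt{\mathcal E}.$$

Put $d_i=\|\log(\hat k_i/k_i)\|_\infty$. Lemma A.2(ii) gives $d_2\le(1-c_1)d_1+C\sqrt{\mathcal E}$, and the same with the indices exchanged. Hence $d_1+d_2\lesssim\sqrt{\mathcal E}$.

*Step 3: the plans.* By (11), $\Gamma_1(\hat p/\hat k_1)=\zeta\,\Gamma_1(\hat p/k_1)$ with $|\log\zeta|\le d_1\le C$. So (9) and (19) give

$$\int_Q\ell\big(\Gamma_1(p/k_1),\Gamma_1(\hat p/\hat k_1)\big)\lesssim\mathcal E,$$

and likewise for $q$. Conclude by (10) and Lemma A.2(i). ∎

*Proof of Theorem 4.5. Step 1: the smoothed marginals.* Let $t=t_N$. By the entropy bound for Hölder balls [9], $\mathcal D_\beta$ contains a sup-norm $t$-net $p_1,\dots,p_J$ with $\log J\lesssim t^{-d/\beta}=Nt$. Put

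$$p_j'=\frac{p_j+t\mathbf 1_Q}{1+t|Q|}.$$

These probability densities are continuous on $Q$ and lie between $ct$ and $C$ there. By (8), $\min_j\mathrm D_{\rm KL}(p\|p_j')\lesssim t$.

Give the $p_j'$ the uniform prior. Let $\hat p$ be the average of the posterior predictive densities after $0,1,\dots,N$ observations [4, 22]. Convexity and the chain rule for KL give

$$\mathbb E\,\mathrm D_{\rm KL}(p\|\hat p)\le\frac1{N+1}\mathrm D_{\rm KL}\Big(p^{\otimes(N+1)}\,\Big\|\,\frac1J\sum_j(p_j')^{\otimes(N+1)}\Big)\le\min_j\mathrm D_{\rm KL}(p\|p_j')+\frac{\log J}{N+1}\lesssim t_N.$$

Define $\hat q$ in the same way. As convex combinations, $\hat p$ and $\hat q$ inherit the continuity and the pointwise bounds above. Proposition A.4 therefore gives

$$\mathbb E\,\mathrm D_{\rm KL}(\gamma^*\|\tilde\gamma)\lesssim\Gamma_1(t_N)+\Gamma_2(t_M).$$

*Step 2: passing to mixtures.* The optimal potentials of $(\hat p,\hat q)$ are finite and continuous on $Q$. By Lemmas A.1 and A.2, mixtures achieve an arbitrarily small gap for these marginals. Let $\gamma=\gamma_{\theta,\omega}$ have gap at most $(NM)^{-4}$. Theorem 4.1(a), (8) and the Cauchy–Schwarz inequality give

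$$\mathrm D_{\rm KL}(\tilde\gamma\|\gamma)\lesssim(NM)^{-4},\qquad\|\tilde\gamma-\gamma\|_1\lesssim(NM)^{-2}.$$

On $Q\times Q$ we have $\gamma^*\lesssim1$ and $\tilde\gamma\gtrsim t_Nt_M$, so $\gamma^*\lesssim NM\tilde\gamma$. Since $a\log_+(a/b)\le\ell(a,b)+|a-b|$,

$$\mathrm D_{\rm KL}(\gamma^*\|\gamma)-\mathrm D_{\rm KL}(\gamma^*\|\tilde\gamma)=\iint\gamma^*\log\frac{\tilde\gamma}\gamma+\|\gamma\|_1-\|\tilde\gamma\|_1\lesssim\frac1{NM}\le\Gamma_1(t_N).$$

This proves the upper bound.

*Step 3: a family of marginals.* Fix a smooth probability density $p_0$ supported in one half of $Q$, and take $q=p_0$. Fix a smooth $b:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on a smaller cube. Let $\sigma=c_2N^{-1/(\beta+d)}$ with a small constant $c_2$. Place $J\asymp\sigma^{-d}$ disjoint cells $Q_j=x_j+\sigma(0,1)^d$ in the other half of $Q$.

Put $\mu=\sigma^{\beta+d}\int b$. For $z\in\{0,1\}^J$, define

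$$p_z(x)=\Big(1-\mu\sum_jz_j\Big)p_0(x)+\sum_jz_j\,\sigma^\beta b\Big(\frac{x-x_j}\sigma\Big).$$

For small $c_2$ we have $\sigma\le1$, $J\mu\le1$ and $N\mu\le\frac12$. The bumps have disjoint supports, so $p_z\in\mathcal D_\beta$ once $B$ is large enough. Changing one bit of $z$ moves $p_z$ by $\mu$ in total variation. It thus moves the law of the data by at most $\frac12$.

By Lemma A.2, $\gamma_x^*=k_1\Gamma_1(p_z/k_1)$ with $k_1\asymp1$ uniformly in $z$. So the mass $m_j=\gamma^*(Q_j\times\mathbb R^d)$ is $0$ if $z_j=0$. If $z_j=1$, it is at least $m_0=c\,\sigma^d\Gamma_1(\sigma^\beta)$.

*Step 4: testing.* Given an estimator $\hat\gamma$, put $\hat m_j=\hat\gamma(Q_j\times\mathbb R^d)$ and $\hat z_j=\mathbf 1\{\hat m_j>m_0/4\}$. By (8) and the triangle inequality in $L^2(Q_j\times\mathbb R^d)$,

$$\mathrm D_{\rm KL}(\gamma^*\|\hat\gamma)\ge\iint\big(\sqrt{\gamma^*}-\sqrt{\hat\gamma}\big)^2\ge\sum_j\big(\sqrt{m_j}-\sqrt{\hat m_j}\big)^2\ge\frac{m_0}4\sum_j\mathbf 1\{\hat z_j\ne z_j\}.$$

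Draw $z$ uniformly. By the total variation bound, each $\hat z_j$ is wrong with probability at least $\frac14$. The worst-case risk is therefore at least $Jm_0/16\gtrsim\Gamma_1(t_N)$. Exchanging the roles of $p$ and $q$ gives the bound $\Gamma_2(t_M)$, which completes the proof. ∎

## B Limitations

Theorem 4.1(b,c) and Theorem 4.5 require regular penalties, so they exclude total variation penalties and hard constraints. Theorem 4.4 concerns a global minimizer of a nonconvex objective, covers only $\beta\le2$, and loses logarithmic factors. The estimator that removes these factors is not claimed to be computationally efficient. Both estimators use the value of $\beta$.

The constants in Theorems 4.4 and 4.5 are not optimized in $d$ or $\varepsilon$. Proposition 4.3 has a leading constant above one, so it improves on the estimation bound of [7] only when the approximation error is small. We report no numerical experiments.
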